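\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\quit}{\mathsf{stop}}

\title{The Price of Sub-optimal Demonstrations\\ in Competitive Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Klabjan infer the reward of a zero-sum stochastic game by minimizing the loss of sub-optimal experts against Nash Equilibrium strategies. To avoid modeling the experts, they let them act for one step only. We determine how far this can be improved in the worst case. We assume known dynamics with $N$ states and discount factor $\gamma$, finitely many candidate rewards, stationary experts, uniformly distributed initial states, and concentrability at most $C$ for all strategies, where $C\ge2$. With everything but $N$ fixed, $N^{\alpha}$ demonstrations, $1-\frac1k<\alpha<1-\frac1{k+1}$, allow the objective to be minimized within the factor
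\[
\kappa_k=1+\frac{C\gamma^k}{1-\gamma^k},
\]
up to an arbitrarily small additive error, and within no smaller factor. The lower bound holds for every learner and needs only two rewards and two actions per agent. In particular, one step is optimal below $\sqrt N$ demonstrations. The matching algorithm stitches $k$ expert steps together from unrelated observations. For learning a strategy, possibly with memory, the best factor on the expert's exploitability lies between $(1+\kappa_k)/2$ and $\kappa_k$.
\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) looks for a reward function that explains how experts behave. It is most attractive in large problems, where the demonstrations cover only a small part of the state space. With a single agent, known dynamics and a small class of candidate rewards, this works even when the expert is imperfect. The demonstrated episodes reveal the expert's return under each candidate. One can therefore find the candidate that explains the expert best, and a policy that is nearly as good as the expert, from a number of episodes that does not depend on the number of states \cite{AN,SS}.

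In a zero-sum game an expert has to be judged against opponents other than the one in the demonstrations. Wang and Klabjan \cite{WK} score a reward by how much each expert would lose against the Nash Equilibrium strategy of that reward. These matches are never observed, and they pass through states at which the expert's action is unknown. Their remedy is to take one action from the demonstrations and to complete the episode with equilibrium play, on the grounds that a small loss in one step bounds the loss over all steps. The bound, however, comes with a multiplicative factor. The factor is harmless when the experts are optimal, since their loss is then zero. For sub-optimal experts it decides how much worse than them the learner can be.

We ask whether this factor can be reduced, and at what cost in demonstrations. Throughout, the dynamics are known, the reward class is finite, the experts are stationary, and episodes start at one of the $N$ states chosen uniformly. We also assume that no strategies can make a state more than $C$ times as likely as it was initially, where $C\ge 2$. All statements concern the worst case over such instances. They allow a small additive error and treat every parameter other than $N$ as fixed.

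Our contributions are the following. First, we show that $O(N^{1-1/k})$ demonstrations suffice to let the experts act for $k$ steps. This minimizes the objective of \cite{WK} within the factor $\kappa_k=1+C\gamma^k/(1-\gamma^k)$. It also yields a strategy with $k$ steps of memory whose exploitability is within $\kappa_k$ of the expert's under every candidate reward (Proposition~\ref{prop:upper}). Second, and mainly, we prove that with $N^{1-1/(k+1)}/4$ demonstrations no learner achieves a factor below $\kappa_k$ for the objective, or below $(1+\kappa_k)/2$ for the strategy (Proposition~\ref{prop:lower}). Lastly, the two bounds together give the optimal factor for the objective as a staircase in the exponent of the sample size (Corollary~\ref{cor}). For example, let $\gamma=0.9$ and $C=2$. With $o(\sqrt N)$ demonstrations the best factor is $19$, and the factor $2$ takes $\Theta(N^{10/11})$ demonstrations. The obstacle needs both ingredients of the setting in \cite{WK}: it disappears if the experts are optimal, and it disappears if there is no opponent.

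Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 presents and analyzes the algorithms, and Section 5 proves the lower bound. Section 6 derives the trade-off, and Section 7 lists what remains open.

\section{Related Work}

Competitive IRL for experts in equilibrium was studied in \cite{LBC}, and more recent work treats its computation \cite{Gok} and the set of feasible rewards \cite{FR}. Feasible rewards for sub-optimal demonstrators of a single-agent task are the subject of \cite{Poi,Kim}. The objective that we study and its one-step surrogate are both due to \cite{WK}.

The closest results on games come from multi-agent imitation learning. Tang et al.\ \cite{Tang} show that matching the demonstrated play does not control the gain from deviating; see also \cite{BCM}. For experts in equilibrium, Freihaut et al.\ \cite{Fre1,Fre2} bound the sample complexity of behavior cloning by a quantity linear in $N$. They also prove a lower bound of order $C/\varepsilon^2$, where $\varepsilon$ is the target Nash gap and $C$ is a concentrability coefficient for deviations. Linear structure in the game can remove the dependence on $N$ \cite{Via1}. The lower bound of \cite{Fre2} rests on states that the data rarely reach. Ours holds at $C=2$ with all states sampled uniformly, and it grows with $N$. Our upper bounds are sublinear in $N$ and require no structure in the dynamics beyond concentrability.

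In single-agent offline learning, lower bounds that grow with the number of states or exponentially with the horizon are known when only a value function is realizable \cite{Fos,Jia,Via2}. As in those works, our hard instance hides information in many small random pieces. Here, however, the dynamics are known and the expert is the only unknown. Optimal approximation factors have been determined for density estimation by Bousquet, Kane and Moran \cite{BKM} and for misspecified value estimation in \cite{AJS}. We are not aware of an earlier determination of the optimal factor in competitive IRL, for any sample size.

Several of our tools are borrowed. Concentrability goes back to \cite{Mun}. Periodic strategies were used to obtain factors of the form $1/(1-\gamma^k)$ in approximate dynamic programming \cite{SL,Per}. Episodes are assembled from separate observations in \cite{Fon,Raj}. The exponent $1-1/k$ is the familiar one for estimating the $k$-th power sum of a distribution \cite{AOST}. Algorithm~\ref{alg:strategy} combines the projection idea of apprenticeship learning \cite{AN} with the adaptive tests of \cite{BKM}. The lower bound, like that of \cite{BKM}, is a two-point argument with a collision estimate, which we apply to the standard sharing of a secret bit by parity.

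\section{Preliminaries}

\subsection{Zero-Sum Discounted Stochastic Game}

The \emph{dynamics} consist of a set $\cS$ of $N$ states, finite action sets $\cA^f$ and $\cA^g$, transition probabilities $P(s'|s,a,b)$, and a discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. As in \cite{WK}, a reward depends on the state only. We normalize it as $R:\cS\to[0,1]$. Agent $f$ maximizes and agent $g$ minimizes.

A \emph{strategy} assigns a distribution over actions to each finite history. It is \emph{stationary} if it depends only on the current state. For strategies $\pi$ and $g$ of the two agents, let
\[
v^{\pi,g}(s;R)=\E\Big[\sum_{t\ge0}\gamma^tR(s_t)\,\Big|\,s_0=s\Big],\qquad V_R(\pi,g)=\E_{s\sim\mu}\,v^{\pi,g}(s;R),
\]
where $\mu$ is the uniform distribution on $\cS$.

\subsection{Nash Equilibrium and Exploitability}

By Shapley's theorem \cite{Sha}, there are a value function $v_R^*:\cS\to[0,H]$ and stationary strategies $f_R,g_R$ such that $v^{f_R,g}\ge v_R^*\ge v^{\pi,g_R}$ at every state for all $\pi$ and $g$. Every such pair satisfies, for all $s,a,b$,
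\begin{equation}\label{eq:bellman}
R(s)+\gamma\,\E\big[v_R^*(s')\,|\,s,f_R,b\big]\ \ge\ v_R^*(s)\ \ge\ R(s)+\gamma\,\E\big[v_R^*(s')\,|\,s,a,g_R\big].
\end{equation}
We fix one pair for each reward. Our results hold for any choice. With $V_R^*=\E_\mu v^*_R$, the \emph{exploitability} of $\pi$ is
\[
X_R(\pi)=V_R^*-\inf_g V_R(\pi,g).
\]
For stationary $\pi$, this is the optimality gap in the function $F$ maximized in Section 5 of \cite{WK}.

\subsection{Concentrability}

The dynamics have \emph{concentrability at most $C$} if, for $s_0\sim\mu$ and every pair of strategies,
\begin{equation}\label{eq:conc}
\Pr[s_t=s]\le C/N\qquad\text{for all }t\ge0\text{ and }s\in\cS.
\end{equation}
For an integer $k\ge1$ we define
\[
\kappa_k=1+C\sum_{j\ge1}\gamma^{jk}=1+\frac{C\gamma^k}{1-\gamma^k}.
\]

\section{Competitive Inverse Reinforcement Learning with $k$ Expert Steps}

\subsection{Inverse Reinforcement Learning Problem}

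The learner knows the dynamics, the bound $C$, a finite class $\cR$ of rewards, and the pairs $(f_R,g_R)$. The experts $f^E$ and $g^E$ are unknown stationary strategies. A \emph{demonstration} is an infinite episode of $f^E$ against $g^E$ started from $\mu$, with all states and actions visible and no rewards shown. The learner receives $n$ independent demonstrations.

The lower bound allows the learner to use entire episodes. The algorithms read only the first tuple $(s_0,a_0,b_0)$ of each. They therefore also apply to unordered observations as in \cite{WK}, provided these are independent and their states are uniform.

\subsection{Objective Function}

We study objective (11) of \cite{WK} in its population form, in which the experts are specified at every state and the initial state is uniform:
\begin{equation}\label{eq:L}
L(R)=V_R(f_R,g^E)-V_R(f^E,g_R)\ \ge0 .
\end{equation}
The restriction to $\cR$ takes the place of the regularizer that excludes trivial rewards in \cite{WK}. Given a factor $\kappa$ and a tolerance $\delta$, the two goals are
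\begin{align}
&\text{a reward }\hat R\in\cR\text{ with}&& L(\hat R)\le\kappa\min_{R\in\cR}L(R)+\delta,\label{eq:goalR}\\
&\text{a strategy }\hat\pi\text{ with}&& X_R(\hat\pi)\le\kappa\,X_R(f^E)+\delta\quad\text{for all }R\in\cR.\label{eq:goalS}
\end{align}

A \emph{plan} is a strategy for the first $k$ rounds. Every stationary strategy defines a plan. For a plan $\pi$, let $\pi^\infty$ be the strategy that restarts $\pi$ every $k$ rounds, forgetting the earlier history. For a history $h=(s_0,a_0,b_0,\dots,s_k)$ and plans $\pi,g$, put
\[
G_R(h)=\sum_{t<k}\gamma^tR(s_t)+\gamma^kv_R^*(s_k)\in[0,H],\qquad J_R(\pi,g)=\E\big[G_R(h)\big],
\]
where $s_0\sim\mu$. Letting the experts act for $k$ steps, followed by equilibrium play, gives the surrogate
\[
L_k(R)=J_R(f_R,g^E)-J_R(f^E,g_R).
\]
Apart from scaling and truncation, the rollouts of \cite{WK} estimate $L_1$.

\subsection{Algorithm}

Write $h_t=(s_0,a_0,b_0,\dots,s_t)$ and
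\[
q(h)=\frac1N\prod_{t<k}P(s_{t+1}|s_t,a_t,b_t),\qquad x_\pi(h)=\prod_{t<k}\pi(a_t|h_t),\qquad z_g(h)=\prod_{t<k}g(b_t|h_t).
\]
On histories with $q(h)>0$ we use the inner product $\langle x,y\rangle=\sum_hq(h)x(h)y(h)$. Then $J_R(\pi,g)=\langle x_\pi,z_gG_R\rangle$. By Kuhn's theorem \cite{Kuhn}, the set $\mathcal X=\{x_\pi:\pi\text{ a plan}\}$ is the convex hull of the finitely many vectors of deterministic plans.

To estimate $J_R(f^E,g)$ for a known plan $g$, take $k$ independent batches of $m$ tuples, numbered $0,\dots,k-1$. Let $\hat f_t(a|s)$ be $N/m$ times the number of tuples in batch $t$ with state $s$ and first action $a$. Set
\begin{equation}\label{eq:stitch}
\hat J=\sum_hq(h)\,z_g(h)\,G_R(h)\prod_{t<k}\hat f_t(a_t|s_t).
\end{equation}
A history contributes only if its $k$ expert actions were all observed, each in a different demonstration. For $\xi,\zeta\in(0,1)$, the \emph{$(\xi,\zeta)$-estimate} is the median of $\lceil8\ln(1/\zeta)\rceil$ independent copies of \eqref{eq:stitch} with
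\[
m=\big\lceil2^{k+2}CH^2\xi^{-2}N^{1-1/k}\big\rceil .
\]
It uses $n(\xi,\zeta)=km\lceil8\ln(1/\zeta)\rceil$ tuples. The estimate of $J_R(\pi,g^E)$ for a known plan $\pi$ is defined symmetrically. Estimates computed in the same line of an algorithm share their tuples.

\begin{algorithm}[ht]
\caption{Selecting a Reward}\label{alg:reward}
\begin{algorithmic}[1]
\State For all $R\in\cR$, compute $\big(\frac\delta4,\frac{\zeta}{2|\cR|}\big)$-estimates of $J_R(f_R,g^E)$ and $J_R(f^E,g_R)$.
\State Return a reward $\hat R$ for which the first estimate minus the second is smallest.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Learning a Strategy}\label{alg:strategy}
\begin{algorithmic}[1]
\State Set $Y=H^2|\cA^f|^k$ and $M=\lfloor18Y|\cA^g|^k/\delta^2\rfloor+1$. Start from any plan $\pi$.
\For{at most $M$ rounds}
\State For all $R\in\cR$, find a plan $g'_R$ that minimizes $J_R(\pi,\cdot)$.
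\State From fresh tuples, compute $\big(\frac\delta3,\frac{\zeta}{M|\cR|}\big)$-estimates $\hat J_R$ of $J_R(f^E,g'_R)$ for all $R\in\cR$.
\If{$\hat J_R\le J_R(\pi,g'_R)+2\delta/3$ for all $R$} return $\pi^\infty$.
\EndIf
\State Pick an $R$ that violates this test and set $y=z_{g'_R}G_R$.
\State Replace $\pi$ by a plan whose vector is the projection of $x_\pi+\frac{\delta}{3Y}y$ onto $\mathcal X$.
\EndFor
\State Return $\pi^\infty$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{proposition}\label{prop:upper}
Suppose that the concentrability is at most $C$. Let $k\ge1$ and $\delta,\zeta\in(0,1)$. For all stationary experts, each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:reward} returns $\hat R$ with $L(\hat R)\le\kappa_k\big(\min_{R\in\cR}L(R)+\delta\big)$.
\item[(b)] Algorithm~\ref{alg:strategy} returns $\hat\pi$ with $X_R(\hat\pi)\le\kappa_k\big(X_R(f^E)+\delta\big)$ for all $R\in\cR$.
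\end{enumerate}
The algorithms use at most $n\big(\frac\delta4,\frac\zeta{2|\cR|}\big)$ and $M\,n\big(\frac\delta3,\frac\zeta{M|\cR|}\big)$ demonstrations, respectively. Both numbers are $O(N^{1-1/k}\log(2|\cR|))$ when the remaining parameters are fixed.
\end{proposition}

\begin{proof}
The first two claims bound what is lost by looking only $k$ steps ahead. The third bounds the error of stitching.

\begin{claim}\label{cl:sandwich}
$L_k(R)\le L(R)\le\kappa_kL_k(R)$ for every $R$.
\end{claim}

\begin{proof}
Let $Q$ be the transition matrix of $(f^E,g_R)$ and let $c=v^*_R-R-\gamma Qv^*_R$. By \eqref{eq:bellman}, $c\ge0$. Telescoping gives
\[
V_R^*-J_R(f^E,g_R)=\sum_{t<k}\gamma^t\mu Q^tc,\qquad V_R^*-V_R(f^E,g_R)=\sum_{t\ge0}\gamma^t\mu Q^tc .
\]
The second sum is at least the first. By \eqref{eq:conc}, $\mu Q^{jk}\le C\mu$ entrywise. So for $j\ge1$, the terms of the second sum with $jk\le t<(j+1)k$ add up to at most $C\gamma^{jk}$ times the first sum. Hence the second sum is at most $\kappa_k$ times the first. The same argument compares $J_R(f_R,g^E)-V_R^*$ with $V_R(f_R,g^E)-V_R^*$. Adding the two comparisons proves the claim.
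\end{proof}

For a plan $\pi$, let $D_R(\pi)=V_R^*-\min_gJ_R(\pi,g)$, where the minimum is over plans.

\begin{claim}\label{cl:repeat}
$D_R(f^E)\le X_R(f^E)$, and $X_R(\pi^\infty)\le\kappa_kD_R(\pi)$ for every plan $\pi$.
\end{claim}

\begin{proof}
Against $f^E$, the opponent can use a minimizing plan for $k$ rounds and $g_R$ afterwards. The return is then at most $\min_gJ_R(f^E,g)$, which gives the first inequality.

For the second, put $\ell(s)=v_R^*(s)-\min_g\E[G_R\,|\,s_0=s]$, with agent $f$ using $\pi$. Taking $g=g_R$ and using \eqref{eq:bellman} shows that $\ell\ge0$. A plan may depend on $s_0$, so $\E_\mu\ell=D_R(\pi)$. Now let any strategy $g$ play against $\pi^\infty$. Given the history up to time $jk$, its behavior in the next $k$ rounds is a plan. Therefore
\[
\E\Big[\sum_{t<k}\gamma^tR(s_{jk+t})+\gamma^kv_R^*(s_{(j+1)k})-v_R^*(s_{jk})\Big]\ge-\E\,\ell(s_{jk}).
\]
Multiply by $\gamma^{jk}$ and sum over $j\ge0$. By \eqref{eq:conc},
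\[
V_R^*-V_R(\pi^\infty,g)\le\sum_{j\ge0}\gamma^{jk}\,\E\,\ell(s_{jk})\le\kappa_k\,\E_\mu\ell .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:estimate}
For a fixed reward $R$ and plan $g$, the $(\xi,\zeta)$-estimate is within $\xi$ of $J_R(f^E,g)$ with probability at least $1-\zeta$. The same holds with the agents exchanged.
\end{claim}

\begin{proof}
Write $J=J_R(f^E,g)$ and $w(h)=q(h)z_g(h)$. Since the sampled states are uniform, $\E\hat f_t(a|s)=f^E(a|s)$. The batches are independent, so $\E\hat J=J$. The second moments of multinomial counts give
\[
\E\big[\hat f_t(a|s)\hat f_t(a'|s')\big]\le f^E(a|s)f^E(a'|s')+\frac Nm\,f^E(a|s)\,\mathbf 1\{(s,a)=(s',a')\}.
\]
Expand $\hat J^2$, all of whose terms are nonnegative, and apply this bound for each $t$. We obtain $\E\hat J^2\le\sum_{I\subseteq\{0,\dots,k-1\}}(N/m)^{|I|}T_I$, where
\[
T_I=\sum_hw(h)G_R(h)\prod_{t<k}f^E(a_t|s_t)\sum_{h'}w(h')G_R(h')\prod_{t\notin I}f^E(a'_t|s'_t)\prod_{t\in I}\mathbf 1\{(s'_t,a'_t)=(s_t,a_t)\}.
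\]
We have $T_\emptyset=J^2$. Let $I\ne\emptyset$ and fix $h$. Consider the plan that plays $a_t$ at each time $t\in I$, whatever the state, and follows $f^E$ at the other times. Without the factor $G_R(h')$, the inner sum is the probability that $s'_t=s_t$ for all $t\in I$ when this plan meets $g$. By \eqref{eq:conc} that probability is at most $C/N$. Thus $T_I\le CH^2/N$, and
\[
\operatorname{Var}\hat J\le\frac{CH^2}N\Big[\Big(1+\frac Nm\Big)^k-1\Big]\le2^kCH^2\max\Big\{\frac1m,\frac{N^{k-1}}{m^k}\Big\}\le\frac{\xi^2}4 .
\]
By Chebyshev's inequality, one copy errs by more than $\xi$ with probability at most $1/4$. By Hoeffding's inequality, the median of $r$ copies does so with probability at most $e^{-r/8}$. The argument is symmetric in the two agents.
\end{proof}

We now prove (a). With probability at least $1-\zeta$, every $L_k(R)$ is estimated within $\delta/2$. Then $L_k(\hat R)\le L_k(R)+\delta$ for all $R$, and Claim~\ref{cl:sandwich} gives $L(\hat R)\le\kappa_k(L(R)+\delta)$.

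For (b), the plans $g'_R$ of each round are determined before its tuples are drawn. So with probability at least $1-\zeta$ all estimates are within $\delta/3$, and we assume that they are. Letting one agent play uniformly at random shows that $\sum_hq(h)x_\pi(h)=|\cA^g|^k$ and $\sum_hq(h)z_g(h)=|\cA^f|^k$. The entries of $x_\pi$ and $z_g$ lie in $[0,1]$, so
\[
\|x_{f^E}-x_\pi\|^2\le2|\cA^g|^k,\qquad\|y\|^2\le Y .
\]
Whenever the algorithm updates $\pi$, we have $\langle x_{f^E}-x_\pi,y\rangle>\delta/3$. Projection onto $\mathcal X$ does not increase the distance to $x_{f^E}\in\mathcal X$. Hence the update reduces $\|x_{f^E}-x_\pi\|^2$ by at least
\[
2\cdot\frac\delta{3Y}\cdot\frac\delta3-\Big(\frac\delta{3Y}\Big)^2Y=\frac{\delta^2}{9Y}.
\]
There are thus fewer than $M$ updates, and the test is passed in some round. In that round, for every $R$,
\[
\min_gJ_R(f^E,g)\le J_R(f^E,g'_R)\le J_R(\pi,g'_R)+\delta=\min_gJ_R(\pi,g)+\delta .
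\]
This says that $D_R(\pi)\le D_R(f^E)+\delta$, and Claim~\ref{cl:repeat} completes the proof.
\end{proof}

\section{A Lower Bound for All Learners}

We construct experts who stop making mistakes after $k$ steps, but whose behavior reveals nothing about the reward unless $k+1$ consecutive steps are seen. A learner who cannot tell the rewards apart keeps making mistakes forever.

\subsection{The Relay Game on a Ring}

Fix $\gamma\in(0,1)$, a real number $C\ge2$, an integer $k\ge1$, and $\nu\in(0,1/2]$. Put
\[
d=\lceil C/2\rceil,\qquad\lambda=\frac{C/2-1}{d}\in[0,1),\qquad K=4(d+1)(k+1).
\]
For $N\ge2K$, let $B=\lfloor N/K\rfloor\ge2$.

\begin{itemize}
\item \textbf{States:} A \emph{live} state is a tuple $(\beta,r,l,x)$ with a block $\beta\in\mathbb Z_B$, a lane $r\in\{0,\dots,d\}$, a level $l\in\{0,\dots,k\}$ and a bit $x\in\{0,1\}$. We call $(\beta,r,l)$ its \emph{site}. There are $BK/2\le N/2$ live states. All the other states are absorbing \emph{sinks}.
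\item \textbf{Actions:} Agent $f$ chooses $a\in\{0,1\}$. Agent $g$ chooses $\quit$ or $\go$.
\item \textbf{Transitions:} From a live state, $\quit$ leads to a uniformly random sink. Under $\go$, the state $(\beta,r,l,x)$ with $l<k$ moves to $(\beta,r,l+1,a)$. The state $(\beta,r,k,x)$ moves to $(\beta+1,0,0,a)$, with probability $1$ if $r=0$ and with probability $\lambda$ if $r\ge1$. With the remaining probability it moves to a uniformly random sink.
\item \textbf{Rewards:} The states $(\beta,0,k,x)$ are \emph{checkpoints}. For $i\in\{0,1\}$, the reward $R_i$ is $0$ at checkpoints with $x\ne i$, is $1-\nu$ at all other live states, and is $1$ at sinks. We take $\cR=\{R_0,R_1\}$.
\end{itemize}

Agent $f$ thus only writes the next bit and has no influence on the sequence of sites. The lanes $r\ge1$ serve to feed probability into lane $0$.

Each block $\beta$ has $k+1$ \emph{cells}. Cell $(\beta,0)$ consists of all live states $(\beta-1,r,k,x)$. For $1\le j\le k$, cell $(\beta,j)$ consists of the two states $(\beta,0,j-1,x)$. The cells are disjoint. For $j\ge1$, cell $(\beta,j)$ can be entered only from cell $(\beta,j-1)$, and only under $\go$.

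An array $\sigma=(\sigma_{\beta,j})$ with one bit per cell defines a deterministic stationary expert $f^\sigma$. It plays $\sigma_{\beta,0}$ in cell $(\beta,0)$, plays $x\oplus\sigma_{\beta,j}$ in cell $(\beta,j)$ for $j\ge1$, and plays $0$ elsewhere. Let
\[
\Sigma_i=\{\sigma:\ \sigma_{\beta,0}\oplus\dots\oplus\sigma_{\beta,k}=i\ \text{ for every }\beta\}.
\]
The other expert is $g^p$, which plays $\go$ with probability $p$ at every state.

\subsection{Analysis}

\begin{proposition}\label{prop:lower}
Let $\gamma\in(0,1)$, $C\ge2$, $k\ge1$ and $1\le\kappa<\kappa_k$. There are $\delta,\nu>0$, depending only on $\gamma,C,k,\kappa$, with the following property. For every $N\ge2K$, the relay game has concentrability at most $C$. Moreover, for every $p\in[0,1)$, every $n$, and every randomized learner that receives $n$ demonstrations, each of the following holds for some $i\in\{0,1\}$ and experts $(f^E,g^E)=(f^\sigma,g^p)$ with $\sigma\in\Sigma_i$.
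\begin{enumerate}
\item[(a)] If the learner returns a reward $\hat R\in\cR$, then
\[
\Pr\Big[L(\hat R)\le\kappa\min_{R\in\cR}L(R)+\delta\Big]\le\frac12+n\Big(p+\frac{2n}N\Big)^k .
\]
\item[(b)] If the learner returns a strategy $\hat\pi$, with any amount of memory, then
\[
\Pr\Big[X_{R_i}(\hat\pi)\le\frac{1+\kappa}2\,X_{R_i}(f^E)+\delta\Big]\le\frac12+n\Big(p+\frac{2n}N\Big)^k .
\]
\end{enumerate}
In both cases $R_i$ is the minimizer of $L$. For $p=0$ and $n\le N^{1-1/(k+1)}/4$, the right-hand sides are at most $5/8$.
\end{proposition}

\begin{proof}
We also write $\go$ for the strategy that always plays $\go$. A play against any strategy of $g$ can be coupled with the play against $\go$ so that the two agree until the first $\quit$. After that, the former play is in a sink. We use this coupling twice.

\begin{claim}\label{cl:flow}
Let $s_0\sim\mu$. Against $\go$, and for any strategy of $f$, the site $(\beta,0,l)$ has probability $2/N$ at times $t\le l$ and probability $C/N$ at times $t>l$. The concentrability is at most $C$.
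\end{claim}

\begin{proof}
Every site starts with probability $2/N$, and probability moves up one level per round. A site $(\beta,r,l)$ with $r\ge1$ therefore has probability $2/N$ for $t\le l$ and probability $0$ afterwards. For $t\le k$, the probability flowing into $(\beta+1,0,0)$ in round $t$ is $(2/N)(1+d\lambda)=C/N$. For $t>k$ only lane $0$ contributes, and by induction on $t$ it contributes $C/N$. This proves the first statement.

By the coupling, no other strategy of $g$ increases the probability of a site. So every live state has probability at most $C/N$. The sinks are equally likely at all times and number at least $N/2$, so each has probability at most $2/N\le C/N$.
\end{proof}

Define
\[
\Gamma=\sum_{t=1}^k\gamma^t,\qquad\varepsilon=(1-\nu)\frac BN\,\Gamma .
\]
Since $B/N\ge1/(2K)$, we have $\varepsilon\ge\varepsilon_0:=\Gamma/(4K)$.

\begin{claim}\label{cl:values}
Every strategy $\pi$ satisfies
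\begin{equation}\label{eq:sum}
X_{R_0}(\pi)+X_{R_1}(\pi)=(1+\kappa_k)\,\varepsilon .
\end{equation}
For $\sigma\in\Sigma_i$ and the experts $(f^\sigma,g^p)$, we have
\[
X_{R_i}(f^\sigma)=\varepsilon,\qquad L(R_i)\le\varepsilon+\nu H,\qquad L(R_{1-i})\ge\kappa_k\varepsilon .
\]
\end{claim}

\begin{proof}
Sinks carry the largest reward, so by the coupling $\go$ is a best response to every strategy of $f$. Against $\go$ the sites do not depend on $f$, and always playing $i$ avoids the zero rewards of $R_i$ at all times $t\ge1$. Hence ``always $i$'' and $\go$ form a Nash Equilibrium for $R_i$, and
\begin{equation}\label{eq:penalty}
X_{R_i}(\pi)=(1-\nu)\sum_{t\ge1}\gamma^t\Pr\big[s_t\text{ is a checkpoint with bit }1-i\big],
\end{equation}
where $\pi$ plays against $\go$. By Claim~\ref{cl:flow}, the checkpoints have total probability $2B/N$ for $1\le t\le k$ and $CB/N$ for $t>k$. Also $\sum_{t>k}\gamma^t=\Gamma\gamma^k/(1-\gamma^k)$. Adding \eqref{eq:penalty} for $i=0,1$ gives $\varepsilon\big(2+C\gamma^k/(1-\gamma^k)\big)$, which is \eqref{eq:sum}.

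Now let $\pi=f^\sigma$ with $\sigma\in\Sigma_i$. A play that is at the checkpoint site of block $\beta$ at a time $1\le t\le k$ started at the site $(\beta,0,k-t)$. Its initial bit was uniform, and the expert has added fixed bits to it. So the current bit is uniform. A play that is there at a time $t>k$ has just passed through the cells $(\beta,0),\dots,(\beta,k)$. Its bit is $\sigma_{\beta,0}\oplus\dots\oplus\sigma_{\beta,k}=i$. Thus \eqref{eq:penalty} gives $X_{R_i}(f^\sigma)=\varepsilon$, and \eqref{eq:sum} gives $X_{R_{1-i}}(f^\sigma)=\kappa_k\varepsilon$.

It remains to compare $L$ with $X$. Let $R=R_j$ for either $j$. The value $v^*_R$ equals $H$ at sinks and is less than $H$ at live states. Moreover $v_R^*(s)=R(s)+\gamma\E[v_R^*(s')\,|\,s,j,\go]$. By the second inequality in \eqref{eq:bellman} with $a=j$, the strategy $g_R$ never stops at a state from which $\go$ can lead to a live state. At every other state the two actions have the same effect. Hence $V_R^*-V_R(f^\sigma,g_R)=X_R(f^\sigma)$, whichever equilibrium was selected. Finally, $v^*_R(s)\ge R(s)+\gamma(1-\nu)H$, while no return from $s$ exceeds $R(s)+\gamma H$. So $0\le V_R(f_R,g^p)-V_R^*\le\nu H$. Together these give
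\[
X_R(f^\sigma)\le L(R)\le X_R(f^\sigma)+\nu H ,
\]
which proves the claim.
\end{proof}

Let $\mathbb P_i$ be the law of the $n$ demonstrations when $\sigma$ is drawn once, uniformly from $\Sigma_i$, and the experts are $(f^\sigma,g^p)$.

\begin{claim}\label{cl:tv}
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $2n(p+2n/N)^k$.
\end{claim}

\begin{proof}
Define the \emph{skeleton} to consist of the initial states, the actions of $g$, and the sequences of sites and sinks in all episodes. Its law does not depend on $\sigma$, and it determines which cells are visited. The demonstrations are a function of the skeleton and of the bits $\sigma_{\beta,j}$ of the visited cells.

Call a block \emph{exposed} if all its $k+1$ cells are visited. Under the uniform distribution on $\Sigma_i$, different blocks are independent, and any $k$ bits of one block are independent and uniform. So given a skeleton with no exposed block, the demonstrations have the same law for $i=0$ and $i=1$. It suffices to bound the probability that some block is exposed.

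Let $Z$ be the event that, in some episode, $g$ plays $\go$ in each of the first $k$ rounds. Then $\Pr[Z]\le np^k$. Outside $Z$, an episode can be live only at the times $0,\dots,k-1$.

Suppose that $Z$ fails and block $\beta$ is exposed. Choose a visit to cell $(\beta,k)$ and trace its episode backwards. It either reaches cell $(\beta,0)$ or turns out to have started in a cell $(\beta,j)$ with $j\ge1$. In the second case, choose a visit to cell $(\beta,j-1)$ and repeat. The procedure yields a set $I\subseteq\{1,\dots,k\}$, which splits $\{0,\dots,k\}$ into intervals with left endpoints $\{0\}\cup I$. It also yields an episode $e_j$ for each left endpoint $j$, such that
\begin{itemize}
\item $e_0$ visits cell $(\beta,0)$ at a time less than $k$, and $e_j$ starts in cell $(\beta,j)$ for $j\in I$;
\item from that moment, each episode plays $\go$ until it reaches the last cell of its interval.
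\end{itemize}
The second condition prescribes $k-|I|$ actions in total. The episodes $e_j$ with $j\in I$ are distinct, because they start in different cells. They also differ from $e_0$: since $B\ge2$, reaching cell $(\beta,0)$ from a cell $(\beta,j)$ with $j\ge1$ takes more than $k$ rounds.

Let $u_\beta$ be the expected number of visits of one episode to cell $(\beta,0)$ at times less than $k$. An episode is at level $k$ at most once during those times, so $\sum_\beta u_\beta\le1$. For fixed $\beta$, $I$ and distinct episodes, the two conditions hold with probability at most $u_\beta(2/N)^{|I|}p^{k-|I|}$. There are at most $n^{|I|+1}$ choices of episodes. Hence
\[
\Pr[\text{some block is exposed}]\le np^k+n\sum_{I\subseteq\{1,\dots,k\}}\Big(\frac{2n}N\Big)^{|I|}p^{k-|I|}=np^k+n\Big(p+\frac{2n}N\Big)^k .\qedhere
\]
\end{proof}

To finish, set
\[
\delta=\frac{(\kappa_k-\kappa)\,\varepsilon_0}4,\qquad\nu=\min\Big\{\frac12,\frac{\delta}{\kappa H}\Big\}.
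\]
Let $\sigma\in\Sigma_i$. By Claim~\ref{cl:values},
\[
\kappa L(R_i)+\delta\le\kappa\varepsilon+2\delta<\kappa_k\varepsilon\le L(R_{1-i}).
\]
So $R_i$ is the minimizer of $L$, and the event in (a) forces $\hat R=R_i$. The event in (b) forces
\[
X_{R_i}(\hat\pi)\le\frac{1+\kappa}2\,\varepsilon+\delta<\frac{1+\kappa_k}2\,\varepsilon .
\]
By \eqref{eq:sum}, a given strategy satisfies this for at most one $i$. In both cases, therefore, the learner's output determines a guess of $i$ that is correct whenever the learner succeeds.

Draw $i$ uniformly and then $\sigma$ uniformly from $\Sigma_i$. Any guess of $i$ is correct with probability at most $\frac12+\frac12\mathrm{TV}(\mathbb P_0,\mathbb P_1)$. By Claim~\ref{cl:tv}, this is at most $\frac12+n(p+2n/N)^k$. For some fixed $i$ and $\sigma$, the probability of success is no larger than this average, which proves (a) and (b). Finally, if $p=0$ and $n\le N^{k/(k+1)}/4$, then $n(2n/N)^k\le2^k/4^{k+1}\le1/8$.
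\end{proof}

\section{The Trade-off Between Demonstrations and Accuracy}

Fix $\gamma\in(0,1)$, $C\ge2$, and upper bounds, each at least $2$, on $|\cR|$, $|\cA^f|$ and $|\cA^g|$. We consider all instances within these bounds that have concentrability at most $C$. A factor $\kappa\ge1$ is \emph{attainable} with $n=n(N)$ demonstrations if, for every $\delta>0$, some learner meets the goal with probability at least $2/3$ on all such instances with $N$ large enough.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n=\lfloor N^\alpha\rfloor$ with $1-\frac1k<\alpha<1-\frac1{k+1}$ for an integer $k\ge1$. The smallest attainable factor for the reward goal \eqref{eq:goalR} is exactly $\kappa_k$. For the strategy goal \eqref{eq:goalS}, the factor $\kappa_k$ is attainable and no factor below $(1+\kappa_k)/2$ is.
\item[(ii)] Let $1<\kappa<\kappa_1$. For every sufficiently small fixed $\delta>0$, the number of demonstrations necessary and sufficient to meet \eqref{eq:goalR} with probability $2/3$ on all instances is
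\[
\Theta\big(N^{1-1/k}\big),\qquad\text{where }k=\left\lceil\frac{\ln\big(1+C/(\kappa-1)\big)}{\ln(1/\gamma)}\right\rceil .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), we may assume $\delta<1$. Apply Proposition~\ref{prop:upper} with tolerance $\delta/\kappa_k$ and $\zeta=1/3$, and Proposition~\ref{prop:lower} with $p=0$. For large $N$, the sample size $n$ exceeds the requirement of the former and is less than $N^{1-1/(k+1)}/4$.

In (ii), $k$ is the least integer with $\kappa_k\le\kappa$, and $k\ge2$. Proposition~\ref{prop:upper} gives the upper bound. Since $\kappa<\kappa_{k-1}$, Proposition~\ref{prop:lower} with $k-1$ in place of $k$ shows that more than $N^{1-1/k}/4$ demonstrations are needed.
\end{proof}

Table~\ref{tab} evaluates these formulas at the discount factor used in the experiments of \cite{WK}.

\begin{table}[ht]
\centering
\caption{Optimal factor for the objective with $N^\alpha$ demonstrations, for $\gamma=0.9$ and $C=2$}\label{tab}
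\medskip
\begin{tabular}{lccccc}
Range of $\alpha$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $(\frac9{10},\frac{10}{11})$ & $(\frac{10}{11},\frac{11}{12})$\\[2pt]
\hline
Expert steps $k$ & 1 & 2 & 3 & 10 & 11\\
Factor $\kappa_k$ & 19 & 9.53 & 6.38 & 2.07 & 1.91
\end{tabular}
\end{table}

\subsection{Key Findings}

Exact minimization of the estimated one-step surrogate attains the factor $\kappa_1=1+C\gamma/(1-\gamma)$ with a number of demonstrations independent of $N$. No method does better in the worst case with $o(\sqrt N)$ demonstrations. This supports the surrogate of \cite{WK}, although we make no claim about the gradient procedure used there to minimize it. For any fixed target factor $\kappa>1$, a sublinear number of demonstrations is enough. The exponent, however, is $1-\Theta(1-\gamma)$ as $\gamma\to1$ with $C$ and $\kappa$ fixed. For long horizons, a fixed factor therefore costs nearly one demonstration per state, on the scale of exponents.

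\subsection{Comparison with Optimal Experts and with a Single Agent}

Suppose that the experts form a Nash Equilibrium for some $R\in\cR$. Then $L(R)=X_R(f^E)=0$. Proposition~\ref{prop:upper} with $k=1$ makes $L(\hat R)$ and $X_R(\hat\pi)$ arbitrarily small, from a number of demonstrations independent of $N$.

Suppose instead that the experts are arbitrary but $|\cA^g|=1$. Then $L(R)$ is $V_R^*$ minus the expected return of a demonstration. Averaging $O(H^2\delta^{-2}\log(2|\cR|))$ returns gives the factor $1$, as in \cite{AN,SS}.

In the relay game, the opponent's role is to keep the demonstrations away from the long plays that a best response would create. This costs it almost nothing, since any strategy of $g$ concedes at most $\nu H\le\delta$. The sharp thresholds use an opponent that stops at once, but the obstacle does not depend on this. For $p=1/4$ and $n\le N/8$, the success probabilities in Proposition~\ref{prop:lower} are still at most $\frac12+n2^{-k}$.

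\section{Conclusion and Future Work}

Under known dynamics, uniform initial states and concentrability at most $C$ with $C\ge2$, the number of demonstrations determines how many consecutive expert steps can be used. That number in turn determines the best worst-case approximation of the objective in \cite{WK}. Stitching attains $k$ steps with $O(N^{1-1/k})$ demonstrations, and the relay game shows that no method gains more from the same data.

Several questions remain. For strategies, our bounds $(1+\kappa_k)/2$ and $\kappa_k$ differ by less than a factor of two, and we have not determined the exact constant. The strategy returned by Algorithm~\ref{alg:strategy} uses memory when $k\ge2$, and we do not know whether a stationary strategy can achieve the same guarantee. Our thresholds are sharp in $N$ for fixed $k$, but the constants in the upper bounds are exponential in $k$. Finally, if both experts are known to explore every action, importance weighting offers a second way to extend them over several steps. Proposition~\ref{prop:lower} allows exploration by one expert, and it would be interesting to find the exact trade-off when both explore.

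\begin{thebibliography}{99}\small
\bibitem{WK} X. Wang and D. Klabjan. Competitive multi-agent inverse reinforcement learning with sub-optimal demonstrations. ICML, 2018. arXiv:1801.02124.
\bibitem{AN} P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
\bibitem{SS} U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. NIPS, 2007.
\bibitem{LBC} X. Lin, P. A. Beling, and R. Cogill. Multi-agent inverse reinforcement learning for two-person zero-sum games. arXiv:1403.6508.
\bibitem{Gok} D. Goktas, A. Greenwald, S. Zhao, A. Koppel, and S. Ganesh. Efficient inverse multiagent learning. arXiv:2502.14160.
\bibitem{FR} T. Freihaut and G. Ramponi. On feasible rewards in multi-agent inverse reinforcement learning. arXiv:2411.15046.
\bibitem{Poi} R. Poiani, G. Curti, A. M. Metelli, and M. Restelli. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857.
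\bibitem{Kim} K. Kim, S. Deshmukh, N. Vlassis, and J. Zhang. Inverse reinforcement learning without an optimal demonstrator: a feasible reward set approach. arXiv:2605.30903.
\bibitem{Tang} J. Tang, G. Swamy, F. Fang, and Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. NeurIPS, 2024.
\bibitem{BCM} A. Bergerault, V. Cevher, and N. Mehr. Matching multiple experts: on the exploitability of multi-agent imitation learning. arXiv:2602.21020.
\bibitem{Fre1} T. Freihaut, L. Viano, V. Cevher, M. Geist, and G. Ramponi. Learning equilibria from data: provably efficient multi-agent imitation learning. arXiv:2505.17610.
\bibitem{Fre2} T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, and G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325.
\bibitem{Via1} L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, and G. Ramponi. Multi-agent imitation learning with function approximation: linear Markov games and beyond. arXiv:2602.22810.
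\bibitem{Fos} D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.
\bibitem{Jia} Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
\bibitem{Via2} L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
\bibitem{BKM} O. Bousquet, D. M. Kane, and S. Moran. The optimal approximation factor in density estimation. COLT, 2019. arXiv:1902.05876.
\bibitem{AJS} P. Amortila, N. Jiang, and C. Szepesv\'ari. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
\bibitem{Mun} R. Munos. Error bounds for approximate policy iteration. ICML, 2003.
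\bibitem{SL} B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NIPS, 2012.
\bibitem{Per} J. P\'erolat, B. Piot, B. Scherrer, and O. Pietquin. On the use of non-stationary strategies for solving two-player zero-sum Markov games. AISTATS, 2016.
\bibitem{Fon} R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. \emph{Annals of Operations Research}, 208, 2013.
\bibitem{Raj} N. Rajaraman, L. F. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
\bibitem{AOST} J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Transactions on Information Theory}, 63, 2017.
\bibitem{Sha} L. S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.
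\bibitem{Kuhn} H. W. Kuhn. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, 1953.
\end{thebibliography}

\end{document}
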